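# Choosing Sinks in Advance for Parametric s-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow's parametric s-set problem concerns the minimum rooted cut of a digraph as capacity is added at the root or moved to it. Unlike a parametric s,t-cut, it has no fixed sink. We show that the sinks can be chosen before the changes are known. For polynomially bounded integer capacities and fixed $\epsilon>0$, a randomized $m^{1+o(1)}$-time algorithm lists s,t-cut problems of total size $O(m\log^3 n)$. After any such change that leaves positive connectivity, any one cut within a factor $2-\epsilon$ of the minimum is, with high probability, feasible for a listed problem. One logarithmic factor is necessary, and at ratio 2 quadratic size can be necessary. For polynomially bounded integer data this gives Monte Carlo almost-linear algorithms for two problems: finding all breakpoints of a parametric s-set problem, and finding all real pairs $0\le \ell\le(2-\epsilon)k$ for which a capacitated graph is $(k,\ell)$-sparse. We also show that the $k$-fold graphic matroid of a graph of density at most $k$ is transversal.

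## 1. Introduction

Gabow [G] reduced several problems on graphic polymatroids to a parametric cut problem. A digraph has a root $s$, and we seek a nonempty set of other vertices with smallest in-degree. As the parameter grows, no edge between nonroot vertices gains capacity and no vertex loses in-degree. Call any such change an *augmentation*. An augmentation can move the minimum to a distant part of the graph. So the single sink of parametric flow [GGT] does not suffice, and Gabow lets every vertex take a turn as the sink, following Hao and Orlin [HO]. We ask whether a short list of s,t-cut problems, drawn up *before the augmentation is known*, can replace this search.

To state the question, define a *sink system* to be a list of pairs $(C,t)$, where $C$ is a set of nonroot vertices and $t\in C$. A pair *captures* a set $U$ if $t\in U\subseteq C$. The smallest in-degree of a set captured by $(C,t)$ is one minimum s,t-cut, computed on the edges with head in $C$. The *overlap* is the greatest number of pairs whose set $C$ contains a given vertex. With $n$ nonroot vertices and $m$ edges, overlap $h$ gives cut problems of total size $O(hm)$. The sinks of Hao and Orlin have overlap $n$.

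Our algorithms are Monte Carlo. They assume integer data bounded by a polynomial in $n$, and a fixed $\epsilon\in(0,1]$.

The main result (Theorem 3.1) constructs a sink system of overlap $O(\log^3n)$ in time $m^{1+o(1)}$. Fix any augmentation. Each inclusion-minimal set of minimum in-degree is captured with high probability. If the minimum is positive, the same holds for each set of in-degree at most $2-\epsilon$ times the minimum. The augmentation may be real-valued and arbitrarily large. The guarantee is for each set separately, so it covers polynomially many sets at once. We do not claim that this system captures all such sets simultaneously. Overlap $\Omega(\log n)$ is necessary even for exact minima, and overlap $\Omega(n)$ is necessary at ratio 2.

The second result solves the parametric problem for all parameter values. For linear capacities the minimum cut value has at most $2n-1$ pieces, and this is tight. We find all of them in time $m^{1+o(1)}$, and handle piecewise linear capacities in time almost linear in their description. Gabow finds one critical parameter value in time $O(nm\log(n^2/m))$. Fleischmann, Li, Saranurak and Wang [FLSW] solve one nonparametric instance in time $m^{1+o(1)}$. Calling their algorithm from the standard breakpoint search [ES] takes time $nm^{1+o(1)}$.

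Since the sinks are chosen in advance, they also work on-line. As root edges are deleted, we detect when the connectivity falls below a given target in total time $m^{1+o(1)}$. For comparison, [SXZ] handles insertions of arbitrary unit edges, up to connectivity $k$, in total time $O(km\log n)$.

The last results return to undirected graphs. We find all real pairs $0\le\ell\le(2-\epsilon)k$ for which a capacitated graph is $(k,\ell)$-sparse, in almost-linear time. Two points on the boundary of this region were already computable that fast: the density, and the arboricity [CFL, FLSW]. Deák and Madarasi [DM] use orientations and rooted connectivity to test one integer pair in an uncapacitated graph. We also show that the graphic polymatroid is transversal below any vector of Gabow's steppingstone polymatroid.

Our method draws on three sources.

- Bárász, Becker and Frank [BBF] proved that the "solid" sets of a digraph are subtrees of one tree. This quickly gives a sink system for exact minima. Their construction is far from linear time, and near-minimum sets need not be subtrees of any one tree.
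- Cen et al. [CLN] use centroids to find a minimum cut that a given arborescence enters once.
- [FLSW] samples such an arborescence for cuts near the *current* minimum. Versions of this sampler with costs and with unmet demand appear in [FSWZ] and [CS].

The difficulty here is that a future minimum cut may now have in-degree far above the minimum. If we raise the connectivity by a guessed augmentation, we may spoil that very cut. We show that a cheapest augmentation can spoil it only through $O(1/\epsilon)$ tight sets. One sampled arborescence locates the cut together with some of these sets. A second, independent arborescence moves the sink into the cut itself.

Section 2 gives the structure of augmentations and the lower bounds. Section 3 constructs the sink system. Section 4 solves the parametric problem, and Section 5 treats undirected graphs. We finish this section with notation and tools.

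A digraph has vertex set $V\cup\{s\}$, with $|V|=n$, and $m\le n^{O(1)}$ edges. No edge enters $s$. Every $v\in V$ has a *root edge* $sv$, possibly of capacity 0. A *set* is a nonempty subset of $V$. We write $\gamma(U)$ for the edges with both ends in $U$, and $\rho_c(U)$ for the capacity entering $U$. The function $\rho_c$ is submodular, and

$$\rho_c(U)=\sum_{v\in U}\rho_c(v)-c(\gamma(U)).\tag{1}$$

The *connectivity* is $\kappa(c)=\min_U\rho_c(U)$. A *core* of $c$ is an inclusion-minimal set attaining this minimum. A set $U$ is *near-minimum* for $c$ if $\kappa(c)>0$ and $\rho_c(U)\le(2-\epsilon)\kappa(c)$. Arborescences are spanning and directed away from $s$. "With high probability" means with probability at least $1-n^{-a}$, for any desired constant $a$.

We use four known results.

- A minimum-cost flow in a network with $m'\le n^{O(1)}$ edges and integer data bounded by $n^{O(1)}$ can be found in time $m'n^{o(1)}$ [B23].
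- A multigraph of connectivity at least $k$ has $k$ edge-disjoint arborescences [E].
- For $k=2$ they can be found in near-linear time [T].
- A fractional flow meeting integer demands can be rounded in near-linear time to a random integral flow that meets the same demands and has the given flow as its expectation [KP].

Our algorithms use $n$ only as an upper bound. On a subproblem of size $m'$ they take time $m'n^{o(1)}$ and fail with probability at most $n^{-a}$.

## 2. Augmentations and solid sets

This section describes how minimum sets move under augmentation, and what overlap one can hope for.

Formally, $c'$ is an *augmentation* of $c$ if $c'(e)\le c(e)$ for every nonroot edge $e$ and $\rho_{c'}(v)\ge\rho_c(v)$ for every $v\in V$. A family $c_\lambda$ is *monotone* if $c_{\lambda'}$ is an augmentation of $c_\lambda$ whenever $\lambda\le\lambda'$. These are the monotonicity conditions of [G, Section 4].

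**Lemma 2.1.** Let $c'$ be an augmentation of $c$, and put $\Delta=\rho_{c'}-\rho_c$. Then $\Delta\ge0$, and $\sum_i\Delta(X_i)\le\Delta(U)$ for disjoint subsets $X_i$ of $U$.

*Proof.* By (1), $\Delta(U)=\sum_{v\in U}\Delta(v)+(c-c')(\gamma(U))$. Every vertex and every edge contributes a nonnegative amount. ∎

**Theorem 2.1.** The cores of all members of a monotone family form a laminar family, so there are at most $2n-1$ of them. If the capacities are linear in $\lambda$, then $\kappa(c_\lambda)$ has at most $2n-1$ linear pieces. This bound is attained for every $n$.

*Proof.* Let $U$ and $U'$ be intersecting cores of $c$ and of an augmentation $c'$, respectively. Since $\rho_c(U\cup U')\ge\rho_c(U)$, submodularity gives $\rho_c(U\cap U')\le\rho_c(U')$. By Lemma 2.1 the same inequality holds for $c'$. Minimality of $U'$ gives $U'\subseteq U$. In the linear case $\kappa(c_\lambda)$ is therefore the minimum of at most $2n-1$ lines.

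For tightness let $V=\{1,\dots,n\}$, $0\le\lambda\le n$, and $\lambda_j=n+1-j$. Give $s1$ capacity $1+2\lambda$. For $j\ge2$ give the edges $sj$, $j1$ and $1j$ capacities $2^j\lambda$, $2^j\lambda_j$ and $d_j$, with $d_j$ chosen below. The smallest in-degree of a set containing 1 is

$$g(\lambda)=1+2\lambda+\sum_{j\ge2}2^j\min\{\lambda,\lambda_j\}.$$

This concave function has $n$ pieces. At $\lambda_j$ its slope drops from $2^{j+1}-2$ to $2^j-2$. Hence a line of slope $2^j$ touches it from above at that corner only, and has intercept at least $g(0)=1$. Let $d_j$ be slightly less than this intercept.

Among sets avoiding 1 the minimum is attained by a singleton $\{j\}$, of in-degree $d_j+2^j\lambda$. Each of these $n-1$ lines cuts off one corner of $g$. ∎

The *centroid system* of a forest is built as follows. In each component $C$ choose a vertex $t$ whose removal leaves components of size at most $|C|/2$. Output $(C,t)$, delete $t$, and recurse. The overlap is at most $\log_2n+1$. Every set that induces a subtree is captured when the first of its vertices is chosen.

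A set $U$ is *solid* if $\rho_c(X)>\rho_c(U)$ for all nonempty proper subsets $X$ of $U$. The theorem of [BBF] gives a tree on $V$, not necessarily a subgraph, in which every solid set induces a subtree. Call it a *solid tree*. (Solidity is preserved by small perturbations, so the theorem for multigraphs implies it for real capacities.)

A core of an augmentation $c'$ is solid for $c'$, and hence for $c$ by Lemma 2.1. So the centroid system of a solid tree captures all cores of all augmentations.

This argument does not extend to near-minimum sets. Take a bidirected triangle with all capacities, including those of the root edges, equal to 1. The connectivity is 3 and each two-element set has in-degree 4. No tree contains all three pairs as edges.

**Theorem 2.2.** There are digraphs with $O(n)$ edges for which the following hold.

(a) A random sink system that captures each core of each augmentation with probability at least $1/2$ has expected overlap at least $\lfloor\log_2n\rfloor/8$.

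(b) A random sink system that captures each set of in-degree at most $2\kappa(c)$ with probability at least $1/2$ has expected overlap at least $(n-1)/4$.

*Proof.* (a) For $1\le i<n$ give edge $(i,i+1)$ capacity $i$ and edge $(i+1,i)$ capacity $n-i$. Root edges have capacity 0. An interval $J$ has in-degree $n-|J|$, and the in-degree of any set is the sum over its maximal intervals. So $J$ becomes the unique minimum when the root edges outside $J$ get capacity $n$.

A pair $(C,t)$ captures at most $l$ intervals of length $l$, and none if $l>|C|$. It therefore captures fewer than $2|C|$ intervals whose length is a power of two. There are at least $(n/2)\lfloor\log_2n\rfloor$ such intervals. Hence the expected value of $\sum|C|$ is at least $n\lfloor\log_2n\rfloor/8$.

(b) Take unit root edges and no other edges. All $\binom n2$ two-element sets qualify, and a pair $(C,t)$ captures fewer than $|C|$ of them. ∎

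## 3. Constructing a sink system

This section proves the main theorem. Throughout, $c$ is integral and polynomially bounded, and $\rho$ means $\rho_c$.

We first describe the sets to be captured without reference to an augmentation. Call $U$ *$K$-compact* if all disjoint nonempty subsets $X_1,\dots,X_j$ of $U$, with $j\ge0$, satisfy

$$\rho(U)+\sum_{i=1}^j\bigl(K-\rho(X_i)\bigr)\le(2-\epsilon)K.\tag{2}$$

**Lemma 3.1.** Let $U$ be a core or a near-minimum set of an augmentation $c'$, with $|U|\ge2$. Then $U$ is $K$-compact for some real $K$ with $1/2\le K\le\max\{1,c(E)/\epsilon\}$.

*Proof.* Put $K=\kappa(c')$. Since $K-\rho(X_i)\le\Delta(X_i)$, Lemma 2.1 bounds the left side of (2) by $\rho(U)+\Delta(U)=\rho_{c'}(U)$. So (2) holds. Applying it to a partition of $U$ into two sets gives
$$\epsilon K\le\rho(X_1)+\rho(X_2)-\rho(U)\le c(E).$$
This proves the lemma if $K\ge1/2$.

If $K<1/2$ then $\rho(U)<1$, so $\rho(U)=0$. Moreover $U$ does not contain two disjoint sets of in-degree 0. For $K>0$ this follows from (2). For $K=0$ it holds because $U$ is a core, hence solid. By integrality $U$ is 1-compact. ∎

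Multiply all capacities by $\lceil32/\epsilon\rceil$, so that we may assume $16/\epsilon\le K\le n^{O(1)}$. The *scales* are the integers $\lceil(1+\epsilon/16)^i\rceil$, $i\ge0$, up to this upper bound. There are $O(\log n)$ of them. Rounding up adds at most $1\le\epsilon K/16$, so for each such $K$ some scale $k$ satisfies

$$(1-\epsilon/4)K\le k\le(1-\epsilon/8)K.\tag{3}$$

Fix a scale $k$. The next objects come from the standard uncrossing argument for connectivity augmentation [F], and are used only in the analysis. Let $y$ be a minimal nonnegative integer vector on $V$ with $\rho(X)+y(X)\ge k$ for every set $X$. Call $X$ *tight* if equality holds. Intersecting tight sets have a tight union, so the maximal tight sets form a disjoint family $\mathcal W$. By minimality of $y$ they cover its support. Thus

$$D:=\frac{y(V)}k=\sum_{W\in\mathcal W}\Bigl(1-\frac{\rho(W)}k\Bigr).$$

Add to the graph an *artificial* edge $sv$ for every $v\in V$. The next lemma is the sampler of [FLSW], with costs as in [FSWZ]. We include the proof because we need capacities and costs together.

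**Lemma 3.2.** Let $\delta>0$ be fixed. Using $O(\log n)$ minimum-cost flows on networks of size $O(m+n\log n)$, and near-linear additional time, we can sample an arborescence $T$ with two properties. Each original edge $e$ lies in $T$ with probability at most $c(e)/k$. The expected number of artificial edges in $T$ is at most $D+\delta$.

*Proof.* Start with the arborescence of all artificial edges, and repeat the following step.

Given $T$, form a network in which each $v\in V$ supplies one unit and each edge of $T$ demands one unit. Vertex $v$ may send flow through any edge $e=uv$ of the graph, and from there to any edge on the undirected $T$-path between $u$ and $v$. An original edge $e$ has capacity $c(e)/k$ and cost 0. An artificial edge has capacity 1 and cost 1.

This network has a feasible flow of cost at most $D$. To see this, let $R$ be any arborescence. Any $j$ edges of $R$ form a forest, so their $T$-paths contain at least $j$ edges in all. By Hall's theorem the edges of $R$ can be matched to distinct edges on their paths. Now average these matchings over $k$ disjoint arborescences in the multigraph with capacities $c$ and $y$.

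Find a minimum-cost flow and round it. The rounded flow selects a set $F$ of edges, one entering each vertex, and matches them to distinct edges on their $T$-paths. Suppose $T$ enters a set $X$ only once. Then $X$ induces a subtree of $T$, so at most $|X|-1$ edges of $F$ lie inside $X$. Hence $F$ enters $X$. The multigraph $T+F$ therefore has connectivity at least 2, and splits into two arborescences. Replace $T$ by one of them, chosen uniformly.

The expected incidence vector of the new $T$ is the average of the old incidence vector and the vector of fractional edge flows. Both properties follow after $\lceil\log_2(n/\delta)\rceil$ steps.

It remains to represent the paths compactly. For each pair $(C,t)$ of the centroid system of $T$ and each $v\in C-t$, make a node $(t,v)$. Let $vv'$ be the first edge on the path from $v$ to $t$. Give $(t,v)$ uncapacitated arcs to that edge and, if $v'\ne t$, to $(t,v')$. The $T$-path of a graph edge $uv$ is captured by some pair $(C,t)$. Arcs to $(t,u)$ and $(t,v)$, where these exist, reach exactly its edges. ∎

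The algorithm uses Lemma 3.2 with $\delta=\epsilon^2/128$.

> $\mathcal S\leftarrow\{(\{v\},v)\mid v\in V\}$;
>
> **for** each scale $k$, perform $\lceil320\,\epsilon^{-3}a\ln n\rceil$ independent *trials*:
>
> 1. Sample two independent arborescences $T$ and $T'$.
> 2. Add every pair $(C,t)$ of the centroid system of $T-s$ to $\mathcal S$.
> 3. For each such pair let $t'$ be the first vertex after $s$ on the $T'$-path to $t$. If $t'\in C$, add $(C,t')$ to $\mathcal S$.

**Lemma 3.3.** If $U$ is $K$-compact and $k$ satisfies (3), a trial at scale $k$ captures $U$ with probability at least $\epsilon^3/320$.

*Proof.* Let $W_1,\dots,W_j$ be the members of $\mathcal W$ that meet $U$, and put $X_i=U\cap W_i$. For $I\subseteq\{1,\dots,j\}$ let $Y_I=U\cup\bigcup_{i\in I}W_i$. Adding the disjoint sets $W_i$ one at a time, submodularity gives
$$\rho(Y_I)\le\rho(U)+\sum_{i\in I}\bigl(\rho(W_i)-\rho(X_i)\bigr).$$
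Together with (2) this yields

$$\rho(Y_I)+\sum_{i\in I}\bigl(k-\rho(W_i)\bigr)\le(2-\epsilon)K-|I|(K-k).\tag{4}$$

We first bound $j$. For $I=\{1,\dots,j\}$ the left side of (4) is $\rho(Y_I)+y(Y_I)$, which is at least $k$. By (3), $j\epsilon K/8\le(2-\epsilon)K-k\le K$. Thus $j\le8/\epsilon$.

Next we locate the artificial edges. Let $N(X)$ be the number of edges of $T$ entering $X$, and let $p(X)$ be the expected number of artificial ones. Every set satisfies
$$1\le\mathbf E\,N(X)\le\rho(X)/k+p(X).$$
So the numbers $\sigma(W)=\rho(W)/k+p(W)-1$ are nonnegative. By the definition of $D$,

$$\sum_{W\in\mathcal W}\sigma(W)+p\Bigl(V-\bigcup\mathcal W\Bigr)=p(V)-D\le\delta.\tag{5}$$

Now take $I=\{i\mid p(X_i)\ge\epsilon^2/32\}$ and $Y=Y_I$. This set depends on the distribution of $T$ but not on its outcome. The sets $X_i$ with $i\notin I$ contribute at most $j\epsilon^2/32\le\epsilon/4$ to $p(Y)$. Hence (5) gives
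$$p(Y)\le\sum_{i\in I}\Bigl(1-\frac{\rho(W_i)}k\Bigr)+\frac\epsilon4+\delta.$$
By (3), $(2-\epsilon)K/k\le2-\epsilon/2$. So (4) implies
$$\mathbf E\,N(Y)\le2-\frac\epsilon2+\frac\epsilon4+\delta\le2-\frac\epsilon5.$$
Since $N(Y)$ is a positive integer, $N(Y)=1$ with probability at least $\epsilon/5$.

Condition on such a $T$. Then $Y$ induces a subtree of $T-s$, so step 2 adds a pair with $t\in Y\subseteq C$. If $t\in U$, this pair captures $U$. Otherwise $t\in W_i$ for some $i\in I$.

Let $A$ be the event that exactly one edge of $T'$ enters $W_i$, and that this edge is artificial with head in $X_i$. If $A$ occurs, the $T'$-path to $t$ begins with that edge. Then $t'\in U\subseteq C$, and step 3 captures $U$.

Finally we estimate $\Pr[A]$. Let $N'$ count the edges of $T'$ entering $W_i$. The number of artificial edges of $T'$ with head in $X_i$ is at most $\mathbf 1_A+2(N'-1)$: it equals $\mathbf 1_A$ if $N'=1$, and it is at most $N'$ otherwise. The tree $T'$ is independent of $T$ and has the same distribution. So $\mathbf E(N'-1)\le\sigma(W_i)\le\delta$, and
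$$\Pr[A]\ge p(X_i)-2\delta\ge\epsilon^2/64.$$
Multiplying by $\epsilon/5$ proves the lemma. ∎

**Theorem 3.1.** Fix $\epsilon\in(0,1]$. For a digraph with polynomially bounded integer capacities, a random sink system of overlap $O(\log^3n)$ can be constructed in time $m^{1+o(1)}$. Each core and each near-minimum set of each real-valued augmentation is captured with high probability.

*Proof.* Singletons are always captured. For any other such set, Lemmas 3.1 and 3.3 give a scale at which all trials fail with probability at most $n^{-a}$. There are $O(\log^2n)$ trials in all. Each has overlap $O(\log n)$ and uses $O(\log n)$ minimum-cost flows. ∎

The slack in the ratio allows changes that are not monotone. Let $c'$ be an augmentation with $\kappa(c')>0$. Suppose we then raise arbitrary capacities or insert arbitrary edges, and the connectivity grows by a factor of at most $2-\epsilon$. Every new minimum set is near-minimum for $c'$, so the theorem applies to it.

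## 4. Parametric s-sets

This section uses the sink system to transfer algorithms for s,t-cuts to s-sets.

Let $c_\lambda$, $0\le\lambda\le\Lambda$, be a monotone family. Assume each capacity is continuous and piecewise linear. Assume that $\Lambda$ and all breakpoints, slopes and intercepts are integers of magnitude $n^{O(1)}$. Let $M$ be the total number of pieces. Linear capacities have $M=m$. A list of $q$ augmentations, each changing $O(1)$ edges, gives $M=O(m+q)$ by interpolation.

Construct a sink system for $c_0$. For each pair $(C,t)$ we compute
$$\mu_{C,t}(\lambda)=\min\{\rho_{c_\lambda}(U)\mid t\in U\subseteq C\}$$
by the usual divide and conquer for nested cuts [GGT, Ho]. Here are the details.

Let $U_\lambda$ be the unique minimal minimizer. These sets all contain $t$, so the first paragraph of the proof of Theorem 2.1 shows that they shrink as $\lambda$ grows.

Let the positive integer $B\le n^{O(1)}$ bound the difference between the slopes of any two cut functions. Call a rational number *special* if its denominator is at most $B$. Between consecutive special numbers all cut functions are linear and no two cross, so $U_\lambda$ is constant. Divide $[0,\Lambda]$ into closed cells of length $1/(2B^2)$. Each cell contains at most one special number.

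For all $v\in C-t$ simultaneously, use binary search to find the cell in which $v$ leaves $U_\lambda$. Vertices with the same search interval form a group. To evaluate a group at its midpoint, contract the earlier groups into $s$ and the later groups into $t$, and find the minimal minimum cut. Only edges incident to the group are needed, and each edge meets at most two groups. So each of the $O(\log n)$ rounds uses networks whose total size is linear in the number of edges with head in $C$.

Let $\theta_v$ be the special number in the cell of $v$, found by continued fractions. Put $\theta_v=0$ for vertices that never belong to $U_\lambda$, including $s$. Put $\theta_v=\Lambda$ for vertices that always belong. For nonspecial $\lambda$, an edge $uv$ enters $U_\lambda$ exactly when $\theta_u<\lambda<\theta_v$. One sweep now gives $\mu_{C,t}$, with its values at special numbers determined by continuity. Its number of pieces is linear in the number of pieces on edges with head in $C$.

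The algorithm returns the lower envelope of the functions $\mu_{C,t}$.

**Theorem 4.1.** For a monotone family as above, the entire function $\kappa(c_\lambda)$ can be computed in time $M^{1+o(1)}$, with high probability.

*Proof.* The envelope is never below $\kappa(c_\lambda)$. It equals $\kappa(c_\lambda)$ everywhere if all cores of the family are captured. There are at most $2n-1$ cores by Theorem 2.1, so this happens with high probability.

The functions $\mu_{C,t}$ have $O(M\log^3n)$ pieces in all, and the flow networks have total size $O(m\log^4n)$. The lower envelope of $S$ segments can be found in time $O(S\log S)$ [He]. ∎

The numbers $\theta_v$ also represent a minimum set for each piece. Gabow's critical value for any piecewise linear target is found by scanning the envelope.

For the on-line result we use the algorithm of [B24]. It decides after each edge deletion whether a flow of given demand and bounded cost still exists, in almost-linear total time for polynomially bounded integer data.

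**Theorem 4.2.** Let a digraph have polynomially bounded integer capacities, and let $k$ be a given integer. As root edges are deleted on-line, the first moment at which the connectivity is below $k$ can be detected in total time $m^{1+o(1)}$, with high probability.

*Proof.* Build the sink system with all root capacities set to 0. Every graph that arises is an augmentation of this one. For each pair $(C,t)$, use [B24] to monitor whether $k$ units can still be sent to $t$ from outside $C$. Stop when some pair fails. A deletion affects $O(\log^3n)$ pairs, which gives the time bound.

No pair fails while the connectivity is at least $k$. So the deletions up to the first graph of connectivity below $k$ are independent of the sink system, even if they are chosen from our answers. A fixed core of that graph is captured with high probability, and its pair then fails. ∎

## 5. Sparsity and graphic polymatroids

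This section applies the preceding ideas to a loopless undirected graph $G=(V,E)$ with capacities $c$ and $c(E)>0$.

The *density* of $G$ is $d=\max_U c(\gamma(U))/|U|$. Its *arboricity* is $\Gamma=\max_{|U|\ge2}c(\gamma(U))/(|U|-1)$. The graph is *$(k,\ell)$-sparse* if $\ell\le\psi(k)$, where
$$\psi(k)=\min_{|U|\ge2}\bigl(k|U|-c(\gamma(U))\bigr).$$

We recall the equivalent graph of [G, Section 3], with its edges reversed. One maximum flow splits each capacity between the two directions of its edge so that all in-degrees are at most $d$. For $k\ge d$, add root edges that raise every in-degree to exactly $k$. This is a linear monotone family $c_k$, and by (1)

$$\rho_{c_k}(U)=k|U|-c(\gamma(U)).\tag{6}$$

**Theorem 5.1.** Fix $\epsilon\in(0,1]$. For polynomially bounded integer capacities, the region of all real pairs $0\le\ell\le(2-\epsilon)k$ for which $G$ is $(k,\ell)$-sparse can be computed in time $(m+n)^{1+o(1)}$, with high probability.

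*Proof.* For $k<d$ we have $\psi(k)<0$. For $k\ge c(E)/\epsilon$ we have $\psi(k)\ge(2-\epsilon)k$. So only the range between these values matters. The density is found by binary search with $O(\log n)$ flows. Both $d$ and $\Gamma$ have denominator at most $n$, so every family below has polynomially bounded integer data after scaling.

Theorem 4.1 computes $\kappa(c_k)=\min\{k,\psi(k)\}$. This gives $\Gamma$, the first value with $\kappa(c_k)=k$. It also gives $\psi$ on $[d,\Gamma]$.

For $k\ge\Gamma$ we have $\kappa(c_k)=k$. So if $\psi(k)\le(2-\epsilon)k$, a set attaining $\psi(k)$ is near-minimum. The concave function $\psi$ has at most $n$ pieces, since its slopes are set sizes. Fix one set for each piece that contains such a value $k$. With high probability a sink system for $c_d$ captures all of them. It therefore suffices to compute, for each pair with $|C|\ge2$, the function
$$\psi_{C,t}(k)=k+\min_{\emptyset\ne X\subseteq C-t}\bigl(k|X|-c(\gamma(X\cup\{t\}))\bigr),\qquad k\ge\Gamma,$$
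and take the lower envelope of these functions and the line $(2-\epsilon)k$.

Every $U\subseteq C$ has $c(\gamma(U))\le\Gamma|U-t|$. Hence one flow fractionally orients $G[C]$ with in-degree 0 at $t$ and at most $\Gamma$ elsewhere. Add root edges that raise the in-degrees on $C-t$ to $k$. Then delete $t$ and its edges. By (1), the in-degree of $X$ is now the expression being minimized. So Theorem 4.1 computes $\psi_{C,t}$. These subproblems have total size $O((m+n)\log^3n)$. ∎

We end with a structural counterpart of choosing sinks in advance. The graphic polymatroid $P$ consists of the vectors $b\ge0$ with $b(\gamma(U))\le k(|U|-1)$ for every set $U$. Gabow's steppingstone $SP$ replaces this bound by $k|U|$. His test for membership in $P$ uses a flow for $SP$ and then a rooted minimum cut. Below a fixed vector of $SP$, one fixed flow network does the whole job. The network is that of Lemma 3.2 without its vertex nodes, built on a solid tree.

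**Theorem 5.2.** For every $c\in SP$ there is a tree $T$ on $V$ with the following property. A vector $0\le b\le c$ lies in $P$ if and only if each edge $e$ can distribute $b(e)$ units over its $T$-path so that no tree edge receives more than $k$. In particular $\{b\in P\mid b\le c\}$ has an extended formulation of size $O(m+n\log n)$.

*Proof.* Let $T$ be a solid tree of $c_k$. The $T$-paths of an edge set $F$ contain at least as many edges as a maximal forest of $F$. So every $b\in P$ satisfies Hall's condition for the distribution.

If $b\notin P$, take a minimal set $U$ with $b(\gamma(U))>k(|U|-1)$. Every nonempty proper subset $X$ of $U$ has
$$k|X|-b(\gamma(X))\ge k>k|U|-b(\gamma(U)).$$
Also $(c-b)(\gamma(X))\le(c-b)(\gamma(U))$. By (6), $U$ is solid for $c_k$, so it induces a subtree. The edges of $\gamma(U)$ can then use only $|U|-1$ tree edges, and no distribution exists.

The size bound follows from the representation of paths in Lemma 3.2. ∎

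**Corollary 5.1.** Let $k$ be a positive integer. If a multigraph has density at most $k$, the union of $k$ copies of its graphic matroid is transversal. This can fail at density $k+1$.

*Proof.* For the first part, apply Theorem 5.2 to unit capacities, and make $k$ copies of each tree edge.

For the second part, take a triangle with $k+1$ parallel edges on each side. Each side is a circuit of rank $k$. Any two sides have rank $2k$, as do all three. In a bipartite graph presenting a transversal matroid, a union of circuits has exactly as many neighbors as its rank. The three sides would thus have disjoint neighborhoods of size $k$ with a union of size $2k$, which is impossible. ∎

We make no almost-linear claim for finding the tree of Theorem 5.2. Computing a solid tree that fast would give a sink system of optimal overlap that captures all cores simultaneously. We leave this open.
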